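# FOLDED ENVELOPES AND THE COST OF UNIVERSAL GENERATORS FOR T-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact sampling from univariate $T_c$-concave densities, $c=-r/(r+1)$, whose mode, maximum and area are known. By folding Leydold's universal envelope, with at most two candidates per trial, we halve its rejection constant for every $r\ge0$ when the c.d.f. at the mode is unknown. The expected number of density evaluations also decreases. No generator that in each trial chooses between two points drawn independently of the density has a smaller worst-case rejection constant. For arbitrary exact generators we show that, as $r\to\infty$, the minimax expected number of evaluations is asymptotic to $\log r/\log\log r$, and to half of this when the c.d.f. at the mode is known. Rejection from Leydold's envelopes needs order $\log r$.

*Key words and phrases.* Non-uniform random variates, universal method, ratio-of-uniforms method, mirror principle, $T$-concave distributions, query complexity.

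## 1. Introduction

When the target distribution changes from one call to the next, a generator cannot recover the cost of a long setup. Devroye (1984) showed that for log-concave densities the mode, the maximum and the area suffice to write down a hat function. Leydold (2001, 2003) extended this to $T_c$-concave densities. In the notation of §2, with the mode at $0$ and $f(0)=\int f=1$, the main result is as follows.

**Theorem 1** (Leydold 2003, Theorem 7; Devroye 1984 for $r=0$). *Let $f$ be $T_c$-concave with $c=-r/(r+1)$ and c.d.f. $F$. Put*
$$v_m(u)=\frac{1-u^r}{r(1-u)},\qquad \alpha_r=(r+1)\int_0^1v_m(u)\,du=\frac{r+1}{r}\bigl(\gamma+\psi(r+1)\bigr),\tag{1}$$
*where $\gamma$ is Euler's constant, $\psi$ is the digamma function, and limits are taken for $r=0$. Every point $(v,u)$ of the ratio-of-uniforms region satisfies*
$$-F(0)\,v_m(u)\le v\le(1-F(0))\,v_m(u).$$
*Rejection from this envelope has rejection constant $\alpha_r$. If $F(0)$ is unknown, the envelope $|v|\le v_m(u)$ gives $2\alpha_r$.*

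We have $\alpha_0=\pi^2/6$, $\alpha_1=2$ and $\alpha_r=\log r+O(1)$. Both envelopes are pointwise optimal. The best remedy for the factor 2 that we know in the literature is the *mirror principle*, which bounds $f(x)+f(-x)$ and uses up to two evaluations per trial. It gives $11/4$ for $r=0$, or about $2.65$ with a less convenient hat (Devroye 1986, §VII.2.4), and $2\sqrt2$ for $r=1$ (Leydold 2001).

In this paper both constants of Theorem 1 are improved without further information about $f$.

- If $F(0)$ is unknown, two candidates per trial give rejection constant $\alpha_r$ for every $r\ge0$ (Theorem 4). This is exactly optimal in two classes of generators, one of which contains the mirror principle (Theorem 6).
- If $F(0)$ is known, two candidates per trial give a constant below $\alpha_r$ for every $r>0$. It equals $\alpha_r/2+o(1)$ as $r\to\infty$ (Theorem 5), and $\alpha_r/2$ is a lower bound in the same two classes.
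- As $r\to\infty$, the least possible worst-case expected number of evaluations drops from $2\log r$ to $(1+o(1))\log r/\log\log r$ if $F(0)$ is unknown. If it is known, it drops from $\log r$ to $(\frac12+o(1))\log r/\log\log r$. The matching lower bounds hold for all randomized adaptive generators (Theorem 7).

Moving pieces of a region to save rejections is an old idea. Besides the mirror principle it underlies the Monty Python method (Marsaglia and Tsang 1998) and patchwork rejection (Stadlober and Zechner 1999), which are designed for particular densities. Our first folding is also related to the randomly placed window of slice sampling (Neal 2003).

Recent methods accept a setup step. Rincón and Delgadillo (2026) cover the ratio-of-uniforms region using many local maxima, and Devroye (2026) gives a loopless log-concave generator with 16 evaluations. The work closest to §4 is Chewi et al. (2022). They show that a deterministic construction of a hat with rejection constant 2 for an unnormalized monotone vector of length $N$ takes $\Theta(\log N)$ evaluations. We use a geometric grid as they do, but on a logarithmic scale and with a growing ratio.

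## 2. Ratio-of-uniforms and T-concave distributions

**2.1. Notation.** Let $r\ge0$ and $c=-r/(r+1)$. Following Hörmann (1995), put $T_c(y)=-y^c$ for $c<0$, $T_0=\log$ and $T_c(0)=-\infty$. A function $f\ge0$ is *$T_c$-concave* if $T_c\circ f$ is concave.

The mode, the maximum and the area are always regarded as given. After a shift and rescaling we may therefore work with the class
$$\mathcal F_r=\Bigl\{f:\ f\text{ is }T_c\text{-concave},\ \max f=f(0)=1,\ \textstyle\int f=1\Bigr\}.$$
Let $\mathcal F_r^+$ be the subclass that vanishes on $x<0$. If $F(0)$ is known, we can first choose a side of the mode with the correct probability. The conditional density on the right, rescaled to $f((1-F(0))x)$ for $x\ge0$, lies in $\mathcal F_r^+$. The left side is treated in the same way.

Write $\mathcal G(f)=\{(x,y):0<y<f(x)\}$. The ratio-of-uniforms region $\mathcal A_r$ of Wakefield, Gelfand, and Smith (1991) is the preimage of $\mathcal G(f)$ under
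$$(v,u)\mapsto(x,y)=(v/u^r,\ u^{r+1}).$$
This map has constant Jacobian, and $|\mathcal A_r|=1/(r+1)$. A uniform point of either region yields a variate $x$ with density $f$. The *rejection constant* of a generator is its expected number of trials.

**2.2. Chords.** A *chord* is a function on an interval whose image under $T_c$ is linear. The mean height of a chord with end values $y_1,y_2$ is
$$m(y_1,y_2)=\int_0^1T_c^{-1}\bigl((1-\lambda)T_c(y_1)+\lambda T_c(y_2)\bigr)\,d\lambda .$$
It is symmetric and strictly increasing in each argument. Put $M(y)=m(1,y)$. With $y=u^{r+1}$ and $y_i=u_i^{r+1}$, integration gives
$$m(y_1,y_2)=\frac{r(u_1-u_2)}{u_2^{-r}-u_1^{-r}},\qquad M(y)=\frac{u^r}{v_m(u)},\qquad\int_0^1\frac{dy}{M(y)}=\alpha_r,\tag{2}$$
again with limits for $r=0$. The next lemma is the inequality behind Theorem 1.

**Lemma 2.** *If $f\in\mathcal F_r$, $(x,y)\in\mathcal G(f)$ and $x\ne0$, then the area below $f$ between $0$ and $x$ exceeds $|x|M(y)$.*

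*Proof.* On this interval $f$ lies above the chord from $(0,1)$ to $(x,f(x))$, and $M(f(x))>M(y)$. ∎

For lower bounds we need a converse for two points.

**Lemma 3.** *Let $x_i\ne0$ and $0<y_i<1$ satisfy $|x_1|M(y_1)+|x_2|M(y_2)<1$. Then both points $(x_i,y_i)$ are interior to $\mathcal G(f)$ for some $f\in\mathcal F_r$. If $x_1,x_2>0$, then $f$ can be taken in $\mathcal F_r^+$.*

*Proof.* Increase $|x_i|$ and $y_i$ slightly, keeping the hypotheses and making $x_1\ne x_2$. It suffices to find $f$ with $f(x_i)\ge y_i$ for the new points. Let $\varphi$ be the least $T_c$-concave function with $\varphi(0)=1$ and $\varphi(x_i)\ge y_i$.

If the points are on opposite sides, then $\int\varphi=|x_1|M(y_1)+|x_2|M(y_2)$. Otherwise assume $0<x_1<x_2$. Then $\varphi$ consists of one chord of area $x_2M(y_2)$, or of two chords of total area
$$x_1M(y_1)+(x_2-x_1)\,m(y_1,y_2)\le x_1M(y_1)+x_2M(y_2).$$
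In all cases $\kappa=\int\varphi\in(0,1)$. The function $f(x)=\varphi(\kappa x)$ belongs to $\mathcal F_r$ and dominates $\varphi$. ∎

## 3. Folding the envelope

**3.1. Unknown c.d.f. at the mode.** The slice of $\mathcal A_r$ at height $u$ has unknown position, but its length is at most $v_m(u)$. Reduction modulo $v_m(u)$ therefore folds it into half of the envelope without overlap. Any integrable function $w\ge v_m$ on $(0,1)$ can serve as the period. The resulting algorithm is written here on the original scale.

**Algorithm WSROU**

**Require:** p.d.f. $f$, parameter $r\ge0$, area $\int f$, mode $\mu$, period $w\ge v_m$.

1. $f_m\leftarrow f(\mu)$, $\ x_m\leftarrow(\int f)/f_m$.
2. Generate $U$ with density proportional to $w$, and $S$ uniformly on $(-\frac12,\frac12)$.
3. $Y\leftarrow f_mU^{r+1}$, $\ D\leftarrow x_m\,w(U)/U^r$.
4. $X\leftarrow\mu+SD$. **If** $Y<f(X)$, **return** $X$.
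5. $X\leftarrow X-\operatorname{sgn}(S)D$. **If** $Y<f(X)$, **return** $X$.
6. Go to step 2.

**Theorem 4.** *Let $r\ge0$ and $f\in\mathcal F_r$. Algorithm WSROU returns a variate with density $f$. Its rejection constant is $C=(r+1)\int_0^1w$, and its loop evaluates $f$ at most $2C-\frac12$ times on average. For $w=v_m$ we have $C=\alpha_r$. If moreover $r=1$, the expected number of evaluations is at most $13/4$.*

*Proof.* The two candidates lie at the same height $Y$, on opposite sides of $0$, at distance $D\ge1/M(Y)$ by (2). If both were in $\mathcal G(f)$, Lemma 2 would give $\int f>DM(Y)\ge1$. So at most one of them can be accepted, and the order of the tests does not affect the output.

In the $(v,u)$-plane the first candidate is uniform on $\{|v|<w(u)/2\}$ and the second is uniform on $\{w(u)/2<|v|<w(u)\}$. Both sets have area $\int w$, and by Lemma 2 they cover $\mathcal A_r$ up to a null set. Hence a trial accepts a point of a Borel set $E\subset\mathcal A_r$ with probability $|E|/\int w$. This proves exactness and the value of $C$.

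Every trial costs two evaluations, except that the last costs one if its first candidate is accepted. The expected cost is thus $2C-P$, where $P$ is the fraction of $\mathcal A_r$ in $\{|v|<w(u)/2\}$. On each side, a horizontal slice of $\mathcal A_r$ is an interval that starts at $0$ and has length at most $w(u)$. Therefore $P\ge\frac12$.

Now let $r=1$ and $w=v_m=1$. The region $\mathcal A_1$ is convex (Leydold 2000, restated as Theorem 3 in Leydold 2003) and has area $\frac12$. By Lemma 2 it extends beyond $|v|=\frac12$ on at most one side, say the right. The length $\ell(v)$ of its vertical section is concave on its support, and $\ell(0)=1$. If $\ell(\frac12)\ge\frac12$, then $\int_0^{1/2}\ell\ge\frac38$. Otherwise $\ell(v)\le1-v$ on $[\frac12,1]$. In both cases the area beyond $v=\frac12$ is at most $\frac18$, so $P\ge\frac34$. ∎

*Remark.* The law of $U$ does not depend on $f$. For $w=v_m$ and integer $r\ge1$ one can take $U=W^{1/J}$, where $W$ is uniform and $P(J=j)\propto1/j$ for $1\le j\le r$. For $r=0$ take $U=(W_1W_2)^{1/J}$ with independent uniforms $W_1,W_2$ and $P(J=j)\propto1/j^2$, $j\ge1$. For other $r\ge1$ one can use numerical inversion, or take for $w$ the easily inverted majorant in Leydold (2003, Theorem 10).

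**3.2. Known c.d.f. at the mode.** In this case we pair different heights on the same side of the mode.

**Theorem 5.** *Let $r>0$, let $F(0)$ be known, and put*
$$\varepsilon_r=\exp\Bigl(-\frac{\alpha_r}{2}\min\Bigl(\frac12,\frac r{r+1}\Bigr)\Bigr).$$
*There is an exact generator with at most two candidates per trial and rejection constant $\frac12\alpha_r(1+\varepsilon_r)$. It evaluates $f$ at most $\alpha_r$ times on average. Its rejection constant is smaller than $\alpha_r$, and equals $\alpha_r/2+o(1)$ as $r\to\infty$.*

*Proof.* By §2.1 we may assume $f\in\mathcal F_r^+$. The coordinates
$$z=\int_y^1\frac{dt}{M(t)},\qquad a=xM(y)$$
preserve area. They map $\mathcal G(f)$, apart from the line $x=0$, into $(0,\alpha_r)\times(0,1)$. We claim that if $(z,a)$ and $(z+\alpha_r/2,a')$ both lie in the image, then
$$a+a'<1+\varepsilon_r.\tag{3}$$

Let $(x,y)$ and $(x',y')$ be the original points, so that $y'<y$. Then
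$$xM(y)+(x'-x)\,m(y,y')<1 .$$
For $x'>x$ this follows by using two consecutive chords, and for $x'\le x$ it follows from Lemma 2. Equivalently, $Aa+Ba'<1$ with the positive coefficients
$$A=1-\frac{m(y,y')}{M(y)},\qquad B=\frac{m(y,y')}{M(y')}.$$
Put $\tau=1-y^{1/(r+1)}$ and define $\tau'$ likewise. By (2),
$$\frac{\tau'}{M(y')}-\frac{\tau}{M(y)}=\frac{\tau'-\tau}{m(y,y')},$$
which says that $A\tau+B\tau'=\tau'$. If $A\le B$, then $B(a+a')<1+B-A$ because $a<1$. If $A\ge B$, then $A(a+a')<1+A-B$ because $a'<1$. Hence
$$a+a'<1+\max\Bigl(\frac{1-A}{B},\frac{1-B}{A}\Bigr)=1+\max\Bigl(\frac{M(y')}{M(y)},\frac{\tau}{\tau'}\Bigr).$$

The function $M$ is an average of weighted power means of $1$ and $y$ with exponent $c<1$. It is therefore concave, and $M'(y)\ge M'(1)=\frac12$. Consequently
$$\frac{d\log M}{dz}=-M'(y)\le-\frac12,\qquad\frac{d\log\tau}{dz}=\frac{r}{(r+1)(1-u^r)}\ge\frac r{r+1}.$$
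Integrating over an interval of length $\alpha_r/2$ proves (3).

A trial now draws $(Z,S)$ uniformly from $(0,\alpha_r/2)\times(0,1+\varepsilon_r)$. It tests $(Z,S)$ if $S<1$, and it tests $(Z+\alpha_r/2,\,1+\varepsilon_r-S)$ if $S>\varepsilon_r$. By (3) at most one test succeeds. The candidates cover $(0,\alpha_r)\times(0,1)$ with constant intensity, so exactness and the rejection constant follow as in Theorem 4. A trial has on average $2/(1+\varepsilon_r)$ candidates, and Wald's identity bounds the expected number of evaluations by $\alpha_r$. Finally, $\alpha_r\varepsilon_r\to0$ because $\alpha_r\to\infty$. ∎

This generator needs the inverse of $z(y)$, which depends only on $r$. For $r=1$ we have $z=2(1-u)$. The following table compares the results.

| | $r=0$ | $r=1$ | $r=2$ | $r=10$ |
|---|---|---|---|---|
| **$F(0)$ unknown** | | | | |
| Theorem 1, trials and evaluations | 3.29 | 4 | 4.5 | 6.44 |
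| Mirror principle, trials | 2.65 | 2.83 | – | – |
| Theorem 4, trials | 1.64 | 2 | 2.25 | 3.22 |
| Theorem 4, bound on evaluations | 2.79 | 3.25 | 4 | 5.94 |
| **$F(0)$ known** | | | | |
| Theorem 1, trials | 1.64 | 2 | 2.25 | 3.22 |
| Theorem 5, trials | – | 1.61 | 1.77 | 2.33 |

**3.3. Optimality.** Consider exact generators that repeat independent, identically distributed trials until one succeeds. We distinguish two classes.

- In a *two-point generator*, a trial draws at most two real numbers from a joint law that does not depend on $f$. By any rule, which may depend on $f$, it then returns one of them or fails.
- In an *exclusive generator*, a trial draws any finite number of points of the $(x,y)$-plane from a joint law that does not depend on $f$. For each $f$ in the class, at most one of them can lie in $\mathcal G(f)$. Such a point is accepted, and accepted points are uniform on $\mathcal G(f)$.

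The mirror principle gives two-point generators. The generators of Theorems 4 and 5 belong to both classes.

**Theorem 6.** *Let $r\ge0$. Every two-point generator and every exclusive generator has worst-case rejection constant at least $\alpha_r$ on $\mathcal F_r$, and at least $\alpha_r/2$ on $\mathcal F_r^+$. In particular, $\alpha_r$ is the exact minimum on $\mathcal F_r$ in both classes.*

*Proof.* Let $C$ be the worst-case constant on $\mathcal F_r$, and put
$$\mathcal Q=\{0<y<1,\ 0<|x|M(y)<1\},\qquad\mathcal K=\{0<y<1,\ 0<|x|M(y)<\tfrac12\}.$$
By (2), $|\mathcal Q|=2\alpha_r$ and $|\mathcal K|=\alpha_r$. Lemma 3, with the second point close to the $y$-axis, shows that each point of $\mathcal Q$ is interior to some $\mathcal G(f)$. Hence countably many sets $\mathcal G(f_n)$ cover $\mathcal Q$. Let $\nu(E)$ be the expected number of points that one trial draws in $E$.

For a two-point generator, exactness gives $\nu(dx)\ge f_n(x)\,dx/C$ for every $n$. Therefore
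$$2\ge\nu(\mathbb R)\ge\frac1C\int\sup_nf_n\ge\frac{2\alpha_r}C .$$

For an exclusive generator, $\nu$ dominates $1/C$ times Lebesgue measure on each $\mathcal G(f_n)$, and hence on $\mathcal Q$. By Lemma 3 any two points of $\mathcal K$ lie in a common $\mathcal G(f)$. A trial thus has at most one point in $\mathcal K$, so $1\ge\nu(\mathcal K)\ge\alpha_r/C$.

For $\mathcal F_r^+$ use the right halves of $\mathcal Q$ and $\mathcal K$. ∎

*Remark.* No refinement of the mirror bound can reach $\alpha_r$. The region below a universal bound for $f(x)+f(-x)$, $x>0$, must contain the right half of $\mathcal Q$. Because of the uniform density on $[-\frac12,\frac12]$, it must also contain $(0,\frac12)\times(1,2)$. Its area is therefore at least $\alpha_r+\frac12$.

## 4. The number of density evaluations

We now admit every randomized algorithm that evaluates $f$ at adaptively chosen points, halts almost surely, and returns a variate with density exactly $f$. The algorithm knows $r$, and all other operations on real numbers are free. Let $N(r)$ be the infimum, over such algorithms, of the worst-case expected number of evaluations on $\mathcal F_r$. Let $N_q(r)$ be the same quantity for the subclass with $F(0)=q$.

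Theorem 1 gives $N(r)\le2\log r+O(1)$ and $N_q(r)\le\log r+O(1)$. The universal squeeze of Leydold (2003) saves less than one evaluation.

**Theorem 7.** *As $r\to\infty$, uniformly in $q\in[0,1]$,*
$$N(r)\sim\frac{\log r}{\log\log r},\qquad N_q(r)\sim\frac{\log r}{2\log\log r}.$$

**4.1. A coarse hat.**

**Lemma 8.** *Let $r\ge3$, $\rho>1$ and $n=\lceil\log r/\log\rho\rceil$. Each half-line can be split into $n+1$ fixed intervals, called cells, with the following property. For every $f\in\mathcal F_r$, a hat on any one cell is obtained from at most one evaluation of $f$, and all $2n+2$ hats together have area at most $4\rho+4$.*

*Proof.* Consider $x\ge0$ and put $x_j=\exp(\rho^j)$ for $0\le j\le n$. Monotonicity gives $f(x)\le\min(1,1/x)$. This is our hat on $[0,x_1)$, and its area is $1+\rho$.

The function $1/f=(f^c)^{(r+1)/r}$ is convex. Hence
$$s(x)=\frac{1/f(x)-1}{x}\in[0,\infty]$$
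is nondecreasing, and $f(x)=1/(1+xs(x))$. On $[x_j,x_{j+1})$, $1\le j<n$, we use the hat $1/(x\,s(x_j))$.

For $x\ge2$ we have $f(x)\le\frac12$, that is, $xs(x)\ge1$. Thus $f(x)\ge1/(2x\,s(x_j))$ on $[x_{j-1},x_j]$. The area of the hat on $[x_j,x_{j+1})$ is therefore
$$\frac{\rho^{j+1}-\rho^j}{s(x_j)}\le2\rho\int_{x_{j-1}}^{x_j}f .$$
Summed over both half-lines, these areas are at most $2\rho$.

Finally let $x\ge x_n\ge e^r$ and write $f(x)=u^{r+1}$. From $f(x)\le1/x$ we get $u\le e^{-3/4}<\frac12$. If $u>0$, the chord bound and (2) give $1\ge xM(f(x))\ge xru^r/2$. Hence
$$f(x)\le\Bigl(\frac2{rx}\Bigr)^{1+1/r}\le\frac2r\,x^{-1-1/r}.$$
This hat has area at most $2/e<1$ on $[x_n,\infty)$. Adding the three contributions proves the lemma. ∎

**4.2. Scanning the cells.** Building the whole hat and then using rejection would give the right order in Theorem 7, but twice the constant. The next algorithm visits only about half of the cells on average. It combines Poisson thinning (Lewis and Shedler 1979) with a completion step in the spirit of the acceptance-complement method (Kronmal and Peterson 1981).

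**Algorithm SCAN**

**Require:** normalized p.d.f. $f$, $d$ cells with rules for their hats, integer $k\ge1$.

1. Choose the direction, left to right or right to left, by a fair coin. Generate $J$ uniformly on $\{1,\dots,k\}$.
2. Visit the cells in this direction. In each, build the hat $h$, generate a Poisson process of intensity $kh$, and keep each of its points $x$ with probability $f(x)/h(x)$. Once at least $J$ points have been kept in total, **return** the $J$-th in the chosen direction.
3. If the cells are exhausted, generate $X$ with density $f$ by rejection from the complete hat. Independently generate a new Poisson process of intensity $kf$ by thinning. If at least $k$ of its points precede $X$, **return** $X$. Otherwise repeat this step.

**Lemma 9.** *Suppose each hat costs at most one evaluation and their total area is at most $H$. Then SCAN is exact, and its expected number of evaluations is at most*
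$$\frac{d+1}2+\frac d{2\sqrt k}+(2k+1)H .$$

*Proof.* Condition on the direction. Let $G(x)$ be the probability mass that precedes $x$, and let $\pi(x)$ be the probability that a Poisson variable with mean $kG(x)$ is at least $k$. The kept points form a Poisson process of intensity $kf$. So step 2 returns a point with sub-density
$$\frac1k\sum_{j=1}^k kf(x)\,e^{-kG(x)}\frac{(kG(x))^{j-1}}{(j-1)!}=f(x)\,(1-\pi(x)).$$
Step 3 is therefore reached with probability $\delta=\int f\pi>0$. Each of its rounds succeeds with probability $\delta$, and its output has density $f\pi/\delta$. The two contributions add up to $f$.

Thinning in step 2 costs at most $kH$ evaluations on average. The unconditional expected number of rounds of step 3 is $\delta\cdot\delta^{-1}=1$, and a round costs at most $(k+1)H$ on average.

It remains to count the hats that are built. Let $G_i$ be the mass preceding cell $i$, and let $P_i$ be Poisson with mean $kG_i$. The cell is visited with probability
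$$\frac{E(k-P_i)_+}{k}\le1-G_i+\frac{E(kG_i-P_i)_+}k\le1-G_i+\frac1{2\sqrt k}.$$
If the cell has mass $p_i$, the average of $1-G_i$ over the two directions is $(1+p_i)/2$. Summing over $i$ completes the proof. ∎

*Proof of the upper bounds in Theorem 7.* Put $L=\log r$, $\rho=L/(\log L)^4$ and $k=\lceil(\log L)^2\rceil$. Then $n\sim L/\log L$ and $k\rho=O(L/(\log L)^2)$. If $F(0)$ is unknown, apply Lemmas 8 and 9 with $d=2n+2$. If it is known, first choose a side as in §2.1 and use $d=n+1$. ∎

**4.3. A lower bound.** We use the standard argument for unstructured search.

**Lemma 10.** *Let $I_1,\dots,I_d$ be disjoint Borel sets. Suppose the density $f_j$ agrees with a fixed function $f_0$ outside $I_j$, and that $\int_{I_j}f_j\ge1-\eta$, where $\eta\le1$. Every generator that is exact for $f_1,\dots,f_d$ needs at least $\frac12(1-\eta)^2d-\frac12$ expected evaluations for one of them.*

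*Proof.* Fix the random choices of the generator. Run it with answers from $f_0$, and list its evaluation points, followed by its output if it halts. Let $\Sigma$ be the set of those $j$ for which the run on $f_j$ returns a point of $I_j$.

For $j\in\Sigma$, the run on $f_j$ agrees with the run on $f_0$ until it first names a point of $I_j$. That point therefore occurs in the list, say at position $n_j$, and the run on $f_j$ makes at least $n_j-1$ evaluations. The positions $n_j$ are distinct. So the $d$ runs together make at least $|\Sigma|(|\Sigma|-1)/2$ evaluations. Now take expectations, and use $(1-\eta)d\le E|\Sigma|\le d$ and Jensen's inequality. ∎

The densities $f_j$ are obtained by pushing out one edge of a convex polygon in the transformed scale.

**Lemma 11.** *Let $r$ be sufficiently large, $\rho=\log r$ and $n=\lfloor\log r/\log\rho\rfloor$. There are decreasing $T_c$-concave functions $\varphi_0,\dots,\varphi_{n-1}$ on $[0,\infty)$ with $\varphi_j(0)=1$, and disjoint intervals $I_1,\dots,I_{n-1}$, such that $\int\varphi_0\le n+1$ and, for $j\ge1$,*
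$$\int\varphi_j=\rho/4,\qquad\varphi_j=\varphi_0\ \text{ outside }I_j .$$

*Proof.* Put $p=1+1/r=-1/c$. Every concave increasing bijection $\xi:[1,\infty)\to[0,\infty)$ defines a function $\varphi$ by $\varphi(\xi(t))=t^{-p}$. Since $\varphi^c=\xi^{-1}$ is convex, $\varphi$ is $T_c$-concave. Its area is
$$\int_1^\infty t^{-p}\xi'(t)\,dt=p\int_1^\infty t^{-p-1}\xi(t)\,dt.\tag{4}$$

Let $t_0=1$, $t_j=\exp(\rho^j)$ for $1\le j\le n$, and $t_{n+1}=\infty$. Let $\xi_0$ be continuous with $\xi_0(1)=0$ and slope $\rho^{-j-1}$ on $(t_j,t_{j+1})$. Then $\xi_0=\min_j\ell_j$, where $\ell_j$ is the line that extends the $j$-th piece.

For $j<n$ this piece contributes at most $\rho^{-j-1}\log t_{j+1}=1$ to the first integral in (4). The last piece contributes at most $\rho^{-n-1}r<1$. Hence the associated function $\varphi_0$ has area at most $n+1$.

For $1\le j\le n-1$ and $\theta\ge0$ put
$$\xi_{j,\theta}=\min\Bigl(\ell_j+\theta,\ \min_{i\ne j}\ell_i\Bigr).$$
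This is a concave increasing bijection that equals $\xi_0$ outside $(t_j,t_{j+1})$. The associated function therefore equals $\varphi_0$ outside $I_j=(\xi_0(t_j),\xi_0(t_{j+1}))$. By the second integral in (4), its area is continuous in $\theta$.

For large $\theta$, the function $\xi_{j,\theta}$ follows $\ell_{j-1}$ from $t_j$ to the point where $\ell_{j-1}$ meets $\ell_{j+1}$. This point is
$$t^*=t_j+\frac{t_{j+1}-t_j}{\rho+1}\ge\frac{t_{j+1}}{\rho+1}.$$
For $t\le t_n\le e^r$ we have $t^{-p}\ge1/(et)$. So for large $\theta$ the area is at least
$$\frac{\rho^{-j}}e\log\frac{t^*}{t_j}\ge\frac{\rho^{-j}}e\bigl(\rho^{j+1}-\rho^j-\log(\rho+1)\bigr)\ge\frac{\rho-2}e .$$
For large $r$ we have $n+1\le\rho/4\le(\rho-2)/e$. Some value of $\theta$ thus gives area exactly $\rho/4$, and it defines $\varphi_j$. ∎

*Proof of the lower bounds in Theorem 7.* Put $Z=\rho/4$, $b=\int\varphi_0$ and $\eta=2b/Z$. Then $\eta\le8(n+1)/\rho\to0$. Two functions from Lemma 11, rescaled and joined back to back at $0$, form a $T_c$-concave function. Indeed, its $c$-th power is convex on both half-lines and minimal at $0$.

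If $F(0)=q$ is given, put
$$f_j(x)=\varphi_j\Bigl(\frac{Zx}{1-q}\Bigr)\quad(x>0),\qquad f_j(x)=\varphi_j\Bigl(\frac{Z|x|}{q}\Bigr)\quad(x<0),$$
with $f_j(0)=1$ and with $f_j=0$ on a side of mass zero. For $1\le j\le n-1$ these are members of $\mathcal F_r$ with $F(0)=q$. Each agrees with $f_0$ outside the two scaled copies of $I_j$, and its mass outside them is at most $b/Z\le\eta$. Lemma 10 gives
$$N_q(r)\ge\tfrac12(1-\eta)^2(n-1)-\tfrac12 .$$

If $F(0)$ is not given, start from $f_0(x)=\varphi_0((Z+b)|x|)$ and replace $\varphi_0$ by $\varphi_j$ on just one of the two sides. This yields $2(n-1)$ members of $\mathcal F_r$ with disjoint exceptional intervals. Each has mass at most $2b/(Z+b)\le\eta$ outside its interval. Hence
$$N(r)\ge(1-\eta)^2(n-1)-\tfrac12 .$$
Since $n\sim\log r/\log\log r$, the theorem follows. ∎

*Remark.* Theorem 7 is an asymptotic statement, and our bound for SCAN improves on Theorem 1 only for extremely large $r$. For moderate $r$ the useful results are those of §3. We have not determined $N(r)$ for fixed $r$.

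## 5. Discrete distributions

Let $(p_i)_{i\in\mathbb Z}$ be a probability vector with mode $0$, supported on an interval of integers, such that $T_c(p_i)$ is a concave sequence. Without the c.d.f. at the mode, Leydold (2003, Theorem 17) has rejection constant $2\alpha_r$. The folding of §3.1 applies here as well.

**Theorem 12.** *For every $r\ge0$ there is an exact generator for these distributions that is given only $r$, the mode and $p_0$, tests at most two candidates per trial, and has rejection constant $\alpha_r+p_0<2\alpha_r$.*

*Proof.* Let $f(x)=p_{\lfloor x+1/2\rfloor}$. For $0<y<p_0$ write $\{i:p_i>y\}=\{-j_-,\dots,j_+\}$.

On each side of $0$, the values $p_i$ with $i$ in this set lie above the chord from $(0,p_0)$ to $(\pm j_\pm,y)$. Chords are convex functions, so the trapezoidal rule overestimates their integrals. Hence $(j_-+j_+)\,m(p_0,y)\le\sum p_i=1$. It follows that $\{x:f(x)>y\}$ is a half-open interval that contains $0$ and has length at most
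$$D(y)=1+\frac1{m(p_0,y)}.$$

Draw $Y$ on $(0,p_0)$ with density proportional to $D$, and $S$ uniformly on $(-\frac12,\frac12)$. Test the points $SD(Y)$ and $(S-\operatorname{sgn}S)D(Y)$ at height $Y$. At most one passes. As in Theorem 4, the accepted point $X$ has density $f$, and we return $\lfloor X+\frac12\rfloor$.

Since $m(p_0,y)=p_0M(y/p_0)$, equation (2) shows that the rejection constant is $\int_0^{p_0}D=p_0+\alpha_r$. Finally, $p_0\le1<\alpha_r$. ∎
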